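# Probability Elicitation for Stochastically Monotone Agents: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal pays an agent, possibly at random, for reporting the probability of an event. Lambert (2011) shows that honesty is optimal for every probabilistically sophisticated agent who strictly respects first order stochastic dominance exactly when each tail probability of the payment is a proper scoring rule. He gives a parallel characterization for second order dominance, valid for payments with finite first moments. I prove both results, with their strict versions, by one elementary argument. Each inequality is read off a single test agent whose utility is a decimal number with digits 0 and 1. No approximation argument or auxiliary lemma is needed. I also show that a scheme that violates the moment condition is incentive compatible for the second order class only if it ignores the report.

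## 1 Introduction

Consider a principal who wishes to learn how likely an agent thinks an event is, and who knows little about his attitude toward risk. Paying him a proper score in cash works if he is risk neutral (Savage, 1971), but may distort his report otherwise (Winkler and Murphy, 1970). Allen (1987), Karni (2009) and Hossain and Okui (2013), among others, remove the distortion by paying in chances of winning a fixed prize.

Lambert (2011) identifies all the schemes that work. A scheme is incentive compatible for every first order stochastically monotone preference exactly when, at each cutoff, the probability of being paid more than the cutoff is a proper scoring rule. For second order stochastically monotone preferences, and payments with finite first moments, the negative of the integrated distribution function takes the place of that probability. This paper gives a simpler proof of these two theorems, which together form his main result.

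The work lies in showing that properness is necessary. One would like to invoke an agent who cares only about the score at one cutoff. That agent is not in the class, because he is indifferent to improvements at other cutoffs.

The proofs I know get around this by approximating him. Lambert uses a sequence of logistic kernels and a convergence lemma, and builds a second, reweighted sequence of preferences for the second order case. One can instead quote the description of stochastic dominance by expected utilities (Hadar and Russell, 1969; Hanoch and Levy, 1969), which moves the work into the quoted theorem. The shortest self-contained route I know is a standard perturbation, used for general preorders by Alcantud, Bosi and Zuanon (2016). One constructs a strictly monotone real-valued functional, adds $\varepsilon$ times it to the score at the cutoff, and lets $\varepsilon$ vanish.

I replace approximation by priority. The test agent holds a list of targets, and the $n$th digit of his utility records whether the $n$th target is met. The list contains every rational target, which makes him strictly monotone. Its first entry is to score at least as well, at the given cutoff, as the false report does. The false report meets this target, so an optimal truthful report must meet it too. That statement is the required inequality.

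The ingredients are not new. Summing geometric weights over a countable family of tests is a classical way to build a utility function (see, for example, Rader, 1963), and the test agent chooses by checklist in the sense of Mandler, Manzini and Mariotti (2012). Extending a partial order so as to favor a chosen alternative goes back to Szpilrajn (1930). The link between incentive compatibility for all monotone preferences and dominance of the truth is also central to Azrieli, Chambers and Healy (2018), and Zhang et al. (2025) adopt dominance as a definition of truthfulness. The sufficiency argument below is Lambert's. My contribution is to observe that one checklist, with a suitable first entry, proves necessity in both theorems.

Section 2 gives the definitions. Section 3 states the theorems and describes the test agent. Section 4 treats expected utility agents and payments without a first moment; the main proof does not depend on it. The Appendix contains the proofs.

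## 2 Setup

The model is Lambert's. The event is $E$, the state is $\omega\in\{E,E^c\}$, and beliefs and reports lie in $[0,1]$. Distribution functions on $\mathbb R$ are right continuous.

### 2.1 Proper Scoring Rules

A scoring rule assigns a real number $S(q,\omega)$ to report $q$ in state $\omega$. Write

$$\bar S(p,q)=pS(q,E)+(1-p)S(q,E^c)$$

for the expected score of report $q$ under belief $p$. The rule is *proper* if $\bar S(p,p)\ge \bar S(p,q)$ for all $p,q$. It is *strictly proper* if, moreover, equality forces $q=p$.

### 2.2 The Anscombe-Aumann Framework

A preference is a pair $(p,V)$, where $p$ is the agent's probability of $E$ and $V$ is any real-valued function on distribution functions. The agent ranks prospects by applying $V$ to the payoff distributions they induce under $p$.

To treat both orders at once, define the *profile* of a distribution function $H$ by

$$T_H(x)=\begin{cases}1-H(x)&\text{in the first order case,}\\[4pt] -\displaystyle\int_{-\infty}^x H(t)\,dt&\text{in the second order case.}\end{cases}$$

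In the first order case, call every $H$ *admissible*. In the second order case, call $H$ admissible if it has a finite absolute first moment; for other $H$ the profile may equal $-\infty$.

The profile of an admissible $H$ is finite, is right continuous, and determines $H$. This is immediate in the first order case. In the second order case, $T_H(x)=-\int(x-z)^+\,dH(z)$ is finite and continuous, and its right derivative is $-H$.

For admissible $H$ and $K$, say that $H$ *dominates* $K$ if $H\ne K$ and $T_H\ge T_K$ everywhere. A preference $(p,V)$ is first or second order *stochastically monotone* if $V(H)>V(K)$ whenever $H$ dominates $K$ in the corresponding order.

Lambert also describes second order dominance through mean-preserving spreads, which agrees with the above when the means are equal. I use the integral inequality, as his proof does.

### 2.3 Compensation Structures

A compensation structure $\Phi$ specifies a payoff distribution $F^\Phi(\cdot\mid q,\omega)$ for each report and state. An agent who believes $p$ and reports $q$ faces the distribution

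$$G_{p,q}=pF^\Phi(\cdot\mid q,E)+(1-p)F^\Phi(\cdot\mid q,E^c).$$

The structure is *incentive compatible* for a class of preferences if $V(G_{p,p})\ge V(G_{p,q})$ for every $(p,V)$ in the class and every $q$. It is *strictly incentive compatible* if, moreover, equality forces $q=p$.

## 3 Incentive Compatible Compensation Structures

The first theorem places no restriction on the payoff distributions or on how they vary with the report.

**Theorem 1 (Lambert).** *Given a compensation structure $\Phi$, let*

$$S_x(q,\omega)=1-F^\Phi(x\mid q,\omega).$$

*For the class of first order stochastically monotone preferences:*

*(a) $\Phi$ is incentive compatible if and only if $S_x$ is proper for every $x\in\mathbb R$.*

*(b) $\Phi$ is strictly incentive compatible if and only if every $S_x$ is proper and each pair $p\ne q$ admits an $x$ with $\bar S_x(p,p)>\bar S_x(p,q)$.*

**Theorem 2 (Lambert).** *Given a compensation structure $\Phi$ whose payoff distributions have finite absolute first moments, let*

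$$S_x(q,\omega)=-\int_{-\infty}^xF^\Phi(t\mid q,\omega)\,dt.$$

*Then (a) and (b) hold for the class of second order stochastically monotone preferences.*

In both cases, the condition in (b) holds if all the $S_x$ are proper and one of them is strictly proper. Lambert places the moment condition in his definition of second order monotonicity and leaves it implicit in the theorem. Section 4.2 shows that it is needed, and covers the structures it excludes.

The test agent is defined as follows. A *target* is a pair $(x,y)$ of real numbers, and $H$ *meets* it if $T_H(x)\ge y$. In the first order case, the target asks for a chance of at least $y$ of earning more than $x$. Given a list of targets, the agent's utility is the decimal number

$$d_0.d_1d_2d_3\ldots,$$

where $d_n=1$ if target $n$ is met and $d_n=0$ otherwise. The digits after the decimal point put him in the class. The digit before it yields properness.

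The theorems would be false if the classes were empty, so every proof must show, at least implicitly, that a strictly monotone real-valued $V$ exists. Earlier arguments do this and then carry out an approximation. Here, exhibiting $V$ is the only step of substance. Since $V$ is bounded by construction, it needs no integrability estimate, and the same formula serves both orders.

## 4 Scope of the Characterization

### 4.1 Expected Utility

The test agent does not maximize expected utility, and the theorems do not ask him to. Lambert remarks that restricting attention to expected utility gives the principal no more freedom. For completeness I include this refinement. Its proof is the classical one of concentrating weight where dominance fails, in the manner of Hanoch and Levy (1969).

**Proposition 1.** *Theorems 1 and 2 remain true if the class is reduced to its members that rank admissible distributions by the expectation of a smooth, strictly increasing utility. The utility may also be required to be bounded in Theorem 1, and to be Lipschitz and strictly concave in Theorem 2.*

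### 4.2 Payoffs Without a First Moment

Second order monotonicity says nothing about distributions without a first moment. As a result, such payoffs cannot be used to provide incentives to the whole class.

**Proposition 2.** *Suppose that some payoff distribution of $\Phi$ has an infinite absolute first moment. Then $\Phi$ is incentive compatible for the second order stochastically monotone preferences if and only if it does not depend on the report.*

For example, let $Z$ be the distribution function of a positive prize with infinite mean. Award the prize with probability $\alpha(q,\omega)=1-(\mathbf 1\{\omega=E\}-q)^2$, and pay zero otherwise. The scores of Theorem 2 are

$$S_x(q,\omega)=-x^++\alpha(q,\omega)\int_0^{x^+}(1-Z(t))\,dt.$$

They are all proper, because the quadratic rule $\alpha$ is. Yet by Proposition 2 the structure is not incentive compatible for the second order class. So the moment condition cannot be removed from Theorem 2.

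## Appendix

### Proof of Theorems 1 and 2

Fix either order. Given $p$ and $q$, write $F=G_{p,p}$ and $G=G_{p,q}$. Both are admissible. Since $T_H$ is affine in $H$,

$$\bar S_x(p,p)=T_F(x),\qquad \bar S_x(p,q)=T_G(x).\tag{1}$$

*Sufficiency.* If every $S_x$ is proper, then $T_F\ge T_G$ by (1). So $F$ equals or dominates $G$, and $V(F)\ge V(G)$ for every monotone $(p,V)$.

*Necessity.* Let $\Phi$ be incentive compatible, and fix $p,q,x$. Set $(x_0,y_0)=(x,T_G(x))$, and let $(x_n,y_n)_{n\ge1}$ list all pairs of rational numbers. For every distribution function $H$, define

$$V(H)=\sum_{n\ge0}10^{-n}\,\mathbf 1\{T_H(x_n)\ge y_n\}.\tag{2}$$

Suppose $H$ dominates $K$. Then $H$ meets every target that $K$ meets. Also $T_H>T_K$ at some point, hence, by right continuity, at some rational $r$. For a rational $y$ with $T_K(r)<y<T_H(r)$, the target $(r,y)$ is met by $H$ and not by $K$. Thus $V(H)>V(K)$, and $(p,V)$ is monotone.

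Now $G$ meets target $0$, so incentive compatibility gives $V(F)\ge V(G)\ge1$. The other targets together are worth only $1/9$, so $F$ also meets target $0$. That is, $T_F(x)\ge T_G(x)$. By (1), every $S_x$ is proper. This proves (a).

*Strictness.* By (a), both sides of (b) require every $S_x$ to be proper, so assume this. If $F\ne G$, then $F$ dominates $G$, and every monotone agent with belief $p$ strictly prefers report $p$ to report $q$. If $F=G$, all these agents are indifferent, and (2) shows that one exists. So $\Phi$ is strictly incentive compatible exactly when $F\ne G$ for all $p\ne q$. As $T_F\ge T_G$, this means that $T_F(x)>T_G(x)$ for some $x$, which by (1) is the condition in (b). ∎

### Proof of Proposition 1

Let $w(t)=e^{-t^2}+c\,b(t)$, where $c\ge0$ and $b\ge0$ is smooth with compact support. Define

$$u(z)=\int_{-\infty}^z w(t)\,dt\qquad\text{or}\qquad u(z)=-\int_z^\infty(t-z)\,w(t)\,dt$$

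in the first or second order case, respectively. The first function is bounded, with $u'=w>0$. The second has $u'(z)=\int_z^\infty w$, which is positive and bounded, and $u''=-w<0$.

For admissible $H$, Tonelli's theorem gives

$$\int u\,dH=\int w(t)\,T_H(t)\,dt,\tag{3}$$

and both sides are finite. Let $V(H)$ be this number, and set $V(H)=0$ for inadmissible $H$. Since $w>0$ and profiles are right continuous, $(p,V)$ is monotone. It therefore belongs to the reduced class for every $p$.

Sufficiency is inherited from the full class. For necessity, suppose some $S_x$ is not proper. Then for some $p,q$, with $F$ and $G$ as in (1), the function $D=T_G-T_F$ is positive at $x$, hence on an interval $[x,x+\delta)$. Choose $b\not\equiv0$ with support in this interval, so that $\int bD>0$. For large $c$ we have $\int wD>0$, and by (3) the agent $(p,V)$ strictly prefers to report $q$. This proves (a).

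The strictness argument above applies unchanged, because the reduced class contains an agent with each belief. ∎

### Proof of Proposition 2

A structure that ignores the report is incentive compatible. Conversely, let $\Phi$ be incentive compatible, and suppose $F^\Phi(\cdot\mid q,\omega)$ has an infinite absolute first moment. Fix $p\in(0,1)$, so that $G_{p,q}$ is inadmissible.

Take the second order function (2) with its term $n=0$ deleted. It is monotone by the same argument as before, and its values lie in $[0,1/9]$. Changing its value at the single inadmissible distribution $G_{p,q}$ preserves monotonicity.

First set that value to $1$. Then $G_{p,q}$ is the unique best distribution, so incentive compatibility forces $G_{p,p}=G_{p,q}$.

Next set it to $-1$. Now the truth yields the unique worst distribution, so incentive compatibility forces $G_{p,r}=G_{p,q}$ for every report $r$.

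This last equality holds for all $p\in(0,1)$, and both sides are affine in $p$. Hence reports $r$ and $q$ yield the same payoff distribution in each state. ∎
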